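# A short convergence proof for distributed dynamic speed scaling

Claude

*Autonomous unpublished manuscript*

Abstract— **Clusters with different energy costs can lower their total bill by passing load to neighbors whose marginal cost is smaller. Stanojevic and Shorten proved that one such scheme, IDC, converges exponentially on a connected graph, for convex costs with a logarithmic barrier and a gain below an explicit bound. Their proof first confines the marginal costs to their initial range and then studies products of time-varying stochastic matrices. The known alternative replaces the second stage by a descent and spectral-gap analysis. We show that neither is needed: the inequality that confines the marginal costs also forces them together, provided that its nonnegative terms are kept. The resulting proof is a few lines long and gives the whole theorem, for a larger range of gains. The same argument gives exponential convergence of the asynchronous variant for twice continuously differentiable costs, with the curvatures in its gain rule evaluated at the loads.**

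## I. Introduction

A service that runs on many clusters can choose where its requests are processed. The choice affects the energy bill, since a speed-scaled processor draws power superlinearly in its load and the price of power differs between sites. Stanojevic and Shorten [11] proposed to make this choice by a local rule, Implicit Distributed Coordination (IDC), and their main theorem states that the rule converges exponentially fast.

The obstacle in the analysis is that IDC is implicit. Nodes exchange *load*, whereas the quantities that should agree are *marginal costs*, and each node converts one into the other by its own nonlinear function. In this paper we handle the conversion with a single scalar inequality.

### A. Problem formulation

We use the model of [11]. A demand $D$ is divided among $N\ge 2$ clusters, which are the nodes of a connected undirected graph $G$ with edge set $E$ and diameter $k$. We write $j\sim i$ when $j$ is a neighbor of $i$, and $d_i$ for the degree of $i$. Cluster $i$ has capacity $P_i$ and a differentiable convex cost $f_i$. For a barrier parameter $\theta>0$ put

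$$h_i(x)=f_i(x)-\theta\log x-\theta\log(P_i-x),\qquad 0<x<P_i .$$

The goal is to minimize $\sum_i h_i(D_i)$ subject to $\sum_i D_i=D$.

The second derivative of the barrier is at least $\theta/P_i^2$, and its first derivative runs from $-\infty$ to $+\infty$. Since $f_i'$ is continuous and nondecreasing, $h_i'$ has an increasing inverse $g_i:\mathbb R\to(0,P_i)$, and with $K=\max_i P_i^2/\theta$,

$$g_i(z)-g_i(y)\le K(z-y)\qquad\text{for } y\le z. \tag{1}$$

IDC starts from any loads $D_i(0)\in(0,P_i)$ with sum $D$ (the analysis in [11] takes $D_i(0)=D/N$) and iterates

$$D_i(t+1)=D_i(t)+\eta\sum_{j\sim i}\big(q_j(t)-q_i(t)\big),\qquad q_i(t)=h_i'(D_i(t)). \tag{2}$$

Let $m(t)=\min_i q_i(t)$, $M(t)=\max_i q_i(t)$ and $I=[m(0),M(0)]$. Theorem 1 of [11] assumes that the $g_i$ are differentiable and that

$$0<\eta\le \frac12\,\min_i\Big(\inf_{y\in I}g_i'(y)\Big)\min_i\frac1{d_i}. \tag{3}$$

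It asserts that the loads converge, that the marginal costs have a common limit, and that $M(t)-m(t)$ decays exponentially. Condition (3) presupposes that $g_i'$ exists on $I$, and we need differentiability nowhere else.

### B. Our contributions

- We prove this theorem from (1), (2) and the mean value theorem alone. The proof uses no linearized system, no matrices and no estimate of the objective function.
- The proof covers every $\eta>0$ such that $\eta d_i<\inf_I g_i'$ at each node. This strict inequality cannot be relaxed to a weak one.
- We give a complete proof, with an exponential rate, for the asynchronous algorithm, whose convergence is only sketched in [11]. For this we assume $C^2$ costs and read the gain rule as explained in Section II-B.

### C. Related work

The closest argument is the original one [11, Appendix A]. It shows that the intervals $[m(t),M(t)]$ are nested and that their length contracts every $k$ steps. We keep these two assertions, and our first step is a sharper form of the first step there. The saving is that this step already yields the contraction, so the linear representation developed in the other three steps can be dropped.

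Recursion (2) is also a center-free algorithm in the sense of Ho, Servi and Suri [8]. Xiao and Boyd [12] proved geometric convergence of such algorithms under global upper and lower bounds on the curvature, by estimating the decrease of the objective. Gain conditions of the form "degree times gain times curvature is less than one" come from this literature. Doan and Olshevsky [5] treat a variant on time-varying graphs. They too prove that the extreme marginal costs are monotone, and then continue with a descent analysis. Curvature bounds combined with the Laplacian spectrum remain the usual tools; see the survey [6] and the recent paper [7]. Appendix B compares both routes with ours.

Passing a lower bound from node to node along a path is a classical device for *linear* averaging, and we borrow it from there. See Bertsekas and Tsitsiklis [3, Section 7.3], Blondel et al. [4], Angeli and Bliman [2] and, in continuous time, [1]. Here it is applied directly to the implicit recursion. For nonlinear and implicit consensus in general we refer to Moreau [10] and to Knorn, Corless and Shorten [9]. No result from these works is used in our proofs.

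## II. Load balancing across distributed clusters

### A. Analysis of IDC

The idea is to measure all marginal costs from a level $c$ that lies below them. Update (2) then says that node $i$ hands $\eta(q_i-c)$ units of load to each neighbor. The bound on $\eta$ ensures that it can pay this out of its surplus $D_i-g_i(c)$ and still keep a part. Hence no surplus becomes negative, and a surplus at one node reaches every node within $k$ steps.

*Theorem 1:* In the setting of Section I-A, suppose that every $g_i$ is differentiable on $I$ and that

$$0<\eta d_i<\inf_{y\in I}g_i'(y)\qquad\text{for all } i, \tag{4}$$

as is the case under (3). Then $D_i(t)\in(0,P_i)$ for all $t$, and there is a number $q^*$ such that $q_i(t)\to q^*$ and $D_i(t)\to D_i^*:=g_i(q^*)$ for every $i$. Moreover, there are $\theta_1,\theta_2>0$ with

$$0\le M(t)-m(t)<\theta_1e^{-\theta_2t}\qquad\text{for all }t\ge0 .$$

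*Proof:* Choose $\varepsilon\in(0,\eta]$ such that $g_i'\ge\eta d_i+\varepsilon$ on $I$ for all $i$. Put $\delta=\varepsilon/K$, which is less than $1$ by (1).

**Step 1.** Suppose that $[m(t),M(t)]\subseteq I$, and let $m(0)\le c\le m(t)$. Since $D_i(t)=g_i(q_i(t))$, the mean value theorem gives $D_i(t)-g_i(c)\ge(\eta d_i+\varepsilon)(q_i(t)-c)$. Inserting this in (2),

$$D_i(t+1)-g_i(c)\ \ge\ \varepsilon\big(q_i(t)-c\big)+\eta\sum_{j\sim i}\big(q_j(t)-c\big). \tag{5}$$

All terms on the right are nonnegative, so $D_i(t+1)\ge g_i(m(t))$. For $c=M(t)$ the same computation gives (5) reversed, with all terms nonpositive, so $D_i(t+1)\le g_i(M(t))$. Thus $D_i(t+1)\in(0,P_i)$ and $q_i(t+1)\in[m(t),M(t)]$. By induction, the intervals $[m(t),M(t)]$ are nested and (5) holds at all times.

**Step 2.** By (1), the left side of (5) is at most $K(q_i(t+1)-c)$. Keeping one term on the right, we obtain

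$$q_i(t+1)-c\ \ge\ \delta\big(q_j(t)-c\big)\qquad\text{if } j=i \text{ or } j\sim i. \tag{6}$$

Fix $t$ and take $c=m(t)$, which remains admissible at all later times. Walk in exactly $k$ moves, pauses allowed, from a node attaining $M(t)$ at time $t$ to a node attaining $m(t+k)$ at time $t+k$. Applying (6) to each move gives

$$m(t+k)-m(t)\ \ge\ \delta^k\big(M(t)-m(t)\big). \tag{7}$$

Since $M(t+k)\le M(t)$, the length $R(t)=M(t)-m(t)$ satisfies $R(t+k)\le(1-\delta^k)R(t)$. Hence

$$R(t)\le(1-\delta^k)^{\lfloor t/k\rfloor}R(0)\le eR(0)\,e^{-t\delta^k/k},$$

and we may take $\theta_1=eR(0)+1$ and $\theta_2=\delta^k/k$. The nested intervals shrink to a point $q^*$, so $q_i(t)\to q^*$ and $D_i(t)=g_i(q_i(t))\to g_i(q^*)$. ■

*Comment 1:* The limit is optimal. Each edge adds to one load what it takes from another, so $\sum_iD_i^*=D$. For any feasible allocation $(x_i)$, summing $h_i(x_i)\ge h_i(D_i^*)+q^*(x_i-D_i^*)$ over $i$ shows that it costs at least as much as $(D_i^*)$. The loads also converge exponentially, because $|D_i(t)-D_i^*|\le KR(t)$.

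*Comment 2:* Nothing is lost in the rate. Under (3) we may take $\varepsilon=\eta$. Since (1) is used only on $I$, we may also take $K=\max_i\sup_Ig_i'$. Then $\delta$ is the constant of the same name in [11]. Running Step 2 with $c=M(t)$ and the inequalities reversed gives $M(t)-M(t+k)\ge\delta^kR(t)$. Adding (7) yields $R(t+k)\le(1-2\delta^k)R(t)$, which is estimate (18) of [11].

*Comment 3:* Theorem 1 fails if equality is allowed in the upper bound of (4). Take two adjacent nodes with $P_1=P_2=3$, $\theta=1$ and a common cost $f$ such that

$$f''(x)=\max\{0,\ 2-x^{-2}-(3-x)^{-2}\}.$$

Then $h_i''=2$ on $[1,2]$. For the initial loads $(1,2)$ we have $g_i'=1/2$ on $I$, and with $\eta=1/2$ the loads alternate between $(1,2)$ and $(2,1)$ forever.

### B. Asynchronous algorithm

In the asynchronous algorithm A-IDC of [11], one edge is active at each step. The steps form consecutive rounds, and in each round every edge is active once, in an arbitrary order. If $\{i,j\}$ is active at step $t$, then

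$$D_i(t+1)=D_i(t)+w(t)\big(q_j(t)-q_i(t)\big),\qquad w(t)=\frac{\eta(t)}{h_i''(D_i(t))+h_j''(D_j(t))}. \tag{8}$$

Node $j$ makes the opposite change and the other nodes are idle. With $J(t)$ the closed interval between $q_i(t)$ and $q_j(t)$, the gain is

$$\eta(t)=\min_{s\in\{i,j\}}\ \inf_{y,z\in J(t)}\frac{h_s''(g_s(y))}{h_s''(g_s(z))}. \tag{9}$$

Formula (13) of [11] is printed without the maps $g_s$. Since $y$ and $z$ are marginal costs, while $h_s''$ is a function of load, we take (9) to be its meaning.

*Theorem 2:* In the setting of Section I-A, suppose that every $f_i$ is twice continuously differentiable. Then all conclusions of Theorem 1 hold for the iteration (8)–(9).

*Proof:* See Appendix A. ■

## III. Conclusions

The gain condition for IDC constrains the costs only on the initial range of marginal costs, so one has to check that the trajectory stays in that range. Inequality (5) performs this check, and applied along a single walk it also gives exponential convergence. The guaranteed rate, like that of [11], deteriorates exponentially with the diameter of the graph. For good bounds on large networks, the longer descent analysis [5], [12] remains the better tool.

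## Appendix

### Appendix A: Proof of Theorem 2.

Each $h_s''\circ g_s$ is positive and continuous, so on the compact interval $I$ all these functions lie between two constants $0<a\le b$. Put $\rho=a/b$ and $\delta=\rho^2/(2bK)$. Since $K\ge g_s'\ge 1/b$ on $I$, we have $\delta\le1/2$.

**Step 1.** Suppose that $[m(t),M(t)]\subseteq I$, and let $\{i,j\}$ be the active edge. Write $J(t)=[u,v]$, $w=w(t)$ and $H_s=h_s''(D_s(t))$. By (9), $\eta(t)\ge\rho$, so $w\ge\rho/(2b)$. Taking $s=i$ and $y=q_i(t)$ in (9) gives $\eta(t)\le H_i\,g_i'(z)$ for all $z\in[u,v]$. Therefore

$$g_i'\ \ge\ w\,\frac{H_i+H_j}{H_i}\ \ge\ w+\rho w\qquad\text{on }[u,v].$$

The computation that led to (5), with one neighbor and $c=u$, now reads

$$D_i(t+1)-g_i(u)\ \ge\ \rho w\big(q_i(t)-u\big)+w\big(q_j(t)-u\big)\ \ge\ \rho w(v-u). \tag{10}$$

With $c=v$ it gives $D_i(t+1)\le g_i(v)$. Thus $D_i(t+1)\in(0,P_i)$ and $q_i(t+1)\in[u,v]$, and the same holds for $j$. By induction the intervals $[m(t),M(t)]$ are nested.

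**Step 2.** By (1) and (10), $q_i(t+1)-u\ge\delta(v-u)$. For any $c\le m(t)$ we have $u-c\ge\delta(u-c)$, and adding the two inequalities gives

$$q_i(t+1)-c\ge\delta(v-c).$$

So (6) holds for a move across the active edge in either direction, and for a pause at either of its ends. It holds trivially for a pause at an idle node.

A walker who waits for the next edge of a shortest path to become active reaches any destination within $k$ rounds, that is, within $n=k|E|$ steps. Hence (7) holds with $n$ in place of $k$ whenever $t$ is the start of a round. This gives $R(t)\le(1-\delta^n)^{\lfloor t/n\rfloor}R(0)$ for all $t$, and the conclusions follow as in Theorem 1. ■

### Appendix B: A short description of the earlier arguments.

We know of two earlier routes to the theorem of [11]. Both need the invariance of $I$. The first proves it as its opening step. The second is stated for global curvature bounds, which the barrier violates, so invariance has to be added before it applies under (3). After that they proceed as follows.

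*The matrix route* [11] applies the mean value theorem again, between $q_i(t)$ and $q_i(t+1)$, to write $\mathbf q(t+1)=B(t)\mathbf q(t)$ with a matrix that depends on the trajectory. It then bounds the diagonal and off-diagonal entries of $B(t)$. Next it shows that a product of $k$ such matrices is stochastic with uniformly positive entries. Finally it proves that such a product contracts the range of a vector.

*The descent route* [12] bounds the decrease of $\sum_ih_i$ in one step, using a second-order expansion and an upper bound on the Laplacian. It then uses the spectral gap to compare this decrease with the dispersion of the marginal costs. Next it uses strong convexity to compare the dispersion with the optimality gap. To obtain the stated theorem, the decay of that gap must finally be converted into a bound on $M(t)-m(t)$.

In Section II-A, all the work that follows invariance consists of dividing (5) by $K$ and applying the result $k$ times.
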